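# Barrier Querying: The Exact Average-Case Cost of Deployment Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor buys expert labels at price $c$ and must report, in every round, whether a deployed model's accuracy exceeds a threshold $\rho$. Ginart, Zhang and Zou model typical drift as a random walk with steps of size $\Delta$, and bound the loss of their policy MLDemon by $\widetilde O(\Delta^{1/3})$. We prove that the optimal loss in this model is
$$(\kappa+o(1))\big(c\rho(1-\rho)\Delta^2/3\big)^{2/5}.$$
The constant $\kappa\in(1.72,2.21)$ is the value of a single sequential test, without drift, in which the cost of sampling is the *square* of the sample size. A barrier rule on the Kalman filter attains the optimum, whereas the best fixed schedule has loss $\Theta(\Delta^{2/3})$. An amortized worst-case guarantee can be added at no first-order cost. A guarantee of risk $\epsilon$ in every round raises the optimal loss to $\widetilde\Theta(\Delta^{4/5}+\Delta/\epsilon^2)$.

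## 1 INTRODUCTION

The operator of a deployed model often needs only to know whether its accuracy is still acceptable. Labels matter little for this question when the accuracy is far from the threshold, and a great deal when it is close. A good monitor should therefore let past labels decide when to buy new ones.

Ginart et al. (2022) formalize this trade-off. For worst-case drift of at most $\Delta$ per round, they obtain loss of order $\Delta^{1/4}$, which periodic querying already achieves. Their improvement in the rate of the loss comes from an average-case model in which the accuracy is a random walk. There they bound the loss of MLDemon by $\widetilde O(\Delta^{1/3})$, a factor $\Delta^{1/12}$ below their periodic baseline (their Theorem 4.4 and its proof). They give no lower bound for this model.

We solve the average-case problem to first order. The difficulty is that each label affects many later reports and many later purchases. We show that these interactions can be removed. In suitable units, drift destroys posterior precision $N$ at rate $N^2$, and labels must replace what is destroyed. The label bill can thus be charged to individual rounds, with each round paying $N^2$. Each round then poses its own sequential testing problem. The solutions of these problems are nested, so one policy can implement all of them.

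**Contributions.**

**(1)** We prove a lower bound of order $\Delta^{4/5}$ for all policies, and construct a policy, Barrier Querying, that matches it including the constant.

**(2)** We show that the best label-independent schedule has loss $\Theta(\Delta^{2/3})$. The gain from adaptivity is therefore of order $\Delta^{2/15}$.

**(3)** We determine the price of worst-case protection. In particular, the query rate $\widetilde O(\Delta/\epsilon^2)$ in Lemma 4.5 of Ginart et al. is optimal up to logarithms among policies with risk $\epsilon$ in every round.

## 2 PROBLEM FORMULATION

We use the decision problem of Ginart et al. (2022). A model $f$ has accuracy $\mu_t$ in round $t$. Given the path $\{\mu_t\}$, the outcomes $C_t=\mathbf 1\{f(X_t)=Y_t\}$ are independent $\mathrm{Bern}(\mu_t)$ variables. A policy chooses $a_t\in\{0,1\}$ from its past observations and a private random seed. It sees $C_t$ if $a_t=1$, and then reports a side $d_t\in\{-1,+1\}$ of the threshold. It must commit to a side; reporting exactly $\rho$ is not allowed.

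With the hinge risk $r(x,d)=\max\{-dx,0\}$, the amortized loss is
$$\mathcal L=cQ+R,\qquad Q=\frac1T\sum_{t\le T}a_t,\qquad R=\frac1T\sum_{t\le T}r(\mu_t-\rho,d_t).$$
We fix $c>0$ and $\rho\in(0,1)$, and let $T\to\infty$ before $\Delta\to0$. Policies know $c,\rho,\Delta$ and $\mu_0$.

**Assumption on Distributional Drift.** A path is $\Delta$-Lipschitz if $|\mu_t-\mu_{t-1}|\le\Delta$ for all $t$. The average-case model $\mathcal S$ is the clipped random walk
$$\mu_t=\min\{1,\max\{0,\mu_{t-1}+\xi_t\}\},\qquad \xi_t\ \text{i.i.d. }\mathrm{Unif}(-\Delta,\Delta),$$
from an arbitrary $\mu_0$. Write $\mathcal L^\pi_{\mathcal S}=\limsup_T\mathbb E_{\mathcal S}\mathcal L^\pi$, and define $Q^\pi_{\mathcal S}$ in the same way.

**Features.** Our policies ignore the features, so the upper bounds hold with any anomaly detector. For the lower bounds, the features are i.i.d. and independent of $\{\mu_t,C_t\}$, so they count as part of the seed. In such a stream the total variation drift equals $|\mu_t-\mu_{t-1}|$.

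**A One-Shot Test.** Under $\mathbb P_\theta$, let $Z_n=\theta n+W_n$ for real $n\ge0$, where $W$ is a standard Brownian motion. A *test* is a possibly randomized stopping time $0<N<\infty$ of $Z$, together with a report $d\in\{-1,+1\}$ made at time $N$.

**Definition 2.1** (Monitoring constant).
$$\kappa=\inf_{(N,d)}\int_{\mathbb R}\mathbb E_\theta\big[N^2+r(\theta,d)\big]\,d\theta .$$

This is Chernoff's (1961) problem of testing the sign of a normal mean, with a flat prior and with $N^2$ in place of the sampling cost $N$.

## 3 ALGORITHMS

**Periodic Querying** (PQ) queries a batch of labels at the start of each period. For the rest of the period it reports the side of $\rho$ on which the batch mean lies. For simplicity, PQ and the policy below report $+1$ in the rounds where they query.

**Units.** Put
$$s^2=\rho(1-\rho),\quad \sigma^2=\frac{\Delta^2}3,\quad h=(cs^2\sigma^2)^{1/5},\quad \tau=\frac{h^2}{\sigma^2},\quad w=\frac{s^2}{h^2}.$$
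The scaled accuracy $x_t=(\mu_t-\rho)/h$ accumulates unit variance in $\tau$ rounds. Near the threshold, $w$ labels measure it with unit variance. A *reading of precision $p$* queries the next $\lceil pw\rceil$ rounds and returns $(\bar C-\rho)/h$, where $\bar C$ is their mean outcome. Since $w/\tau=h/c\to0$, readings are short compared with the drift.

**Barrier Querying** (BQ) has an integer hyperparameter $A\ge2$. Let $\delta=A^{-3}$, $J=A^4$ and $A_i=2^iA$. A *slot* has $\lfloor\delta\tau\rfloor$ rounds, and a *level-$i$ epoch* has $2^iJ$ slots. Let $i^*$ be the largest level with $A_{i^*}\le1/h$. BQ cuts the stream into level-$i^*$ epochs and runs Screen$(i^*)$ on each.

> **Algorithm 1: Screen$(i)$**
>
> 1. Take a reading $y$ of precision $1/A_i$.
> 2. If $|y|>A_i$, report $\operatorname{sgn}y$ for the rest of the epoch.
> 3. Otherwise, if $i>0$, run Screen$(i-1)$ on each half of the epoch in turn. If $i=0$, run Track$(y)$.

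> **Algorithm 2: Track$(m)$**
>
> Set $j\gets J$. In each of the $J$ slots:
>
> 1. While $|m|<b_j$: take a reading $y$ of precision $\frac1{\delta j(j-1)}$, set $m\gets m+(y-m)/j$, and then set $j\gets j-1$.
> 2. Report $\operatorname{sgn}m$ for the rest of the slot, and set $j\gets j+1$.

Screen cheaply disposes of the epochs in which the accuracy is far from $\rho$. Track is a Kalman filter with mean $m$ and variance $j\delta$. It buys labels whenever the mean lies inside a barrier that widens with the variance. The barrier $0=b_1\le b_2\le\cdots$ is given by a one-line recursion in Appendix A, and does not depend on $c$, $\rho$ or $\Delta$.

## 4 THEORETICAL ANALYSIS

Implied constants depend only on $c$ and $\rho$. A tilde hides powers of $\log(1/\Delta)$. Appendix B contains the proofs.

**Average-Case Analysis.**

**Theorem 4.1.** *As $\Delta\to0$:*

*(i) Every policy has $\mathcal L^\pi_{\mathcal S}\ge(\kappa-o(1))h^2$, uniformly in $\pi$.*

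*(ii) If $A\to\infty$ slowly enough, then $\mathcal L^{\mathbf{BQ}}_{\mathcal S}\le(\kappa+o(1))h^2$.*

*Moreover $1.72<\kappa<2.21$. Thus*
$$\inf_\pi\mathcal L^\pi_{\mathcal S}=(\kappa+o(1))\left(\frac{c\rho(1-\rho)\Delta^2}{3}\right)^{2/5}.$$

The exponent has a short explanation. At distance $z$ from the threshold, a monitor needs about $z^{-2}$ labels every $z^2/\Delta^2$ rounds. Resolving all distances above $h$ therefore costs about $\Delta^2/h^3$ labels per round and leaves risk about $h^2$. These terms balance at $h\asymp\Delta^{2/5}$.

The constant comes from an exact statement about a *Gaussian model*. Its state starts at $\theta_1\sim\mathcal N(m,v_1)$ and has independent $\mathcal N(0,\delta)$ increments. In step $k$, a policy watches a fresh Brownian motion with drift $\theta_k$ up to a stopping time $D_k\ge0$, and then reports $d_k$. Its cost over $K$ steps is $\sum_{k\le K}[D_k+\delta r(\theta_k,d_k)]$.

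Let $\mathcal N(m_k,1/N_k)$ be the posterior after step $k$. Let $v_k=v_1+(k-1)\delta$ be the variance when nothing is observed. With $\zeta\sim\mathcal N(0,1)$, define
$$\ell(m,v)=\min_d\mathbb E\,r(m+\sqrt v\,\zeta,d),\qquad \psi_\delta(n)=\frac{n^2}{1+\delta n},$$
$$\Lambda_k=\psi_\delta(N_k)-\psi_\delta(1/v_k)+\ell(m_k,1/N_k).$$
The corresponding one-shot problem with prior $\mathcal N(m,v)$ has value
$$U_\delta(m,v)=\inf_{S}\mathbb E\Big[\psi_\delta\big(\tfrac1{v-S}\big)-\psi_\delta\big(\tfrac1v\big)+\ell(m+W_S,v-S)\Big],$$
where $S\in[0,v)$ ranges over randomized stopping times of $W$. Let $u_j(m)$ be the same infimum for $v=j\delta$, with $S$ restricted to multiples of $\delta$.

**Lemma 4.2.** *In the Gaussian model, for any $\delta>0$:*

*(i) A policy that reports $\operatorname{sgn}m_k$ has expected cost $\delta\sum_{k\le K}\mathbb E\Lambda_k+\mathbb E\Gamma$, where $0\le\Gamma\le\sqrt{\Lambda_K}$. Other reports cost at least as much.*

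*(ii) Every policy has $\mathbb E\Lambda_k\ge U_\delta(m,v_k)$ for all $k$.*

*(iii) If $v_1=J\delta$, then Track$(m)$ has $\mathbb E\Lambda_k=u_{J+k-1}(m)$ for all $k$ simultaneously.*

**Fixed Schedules.** Call a policy *label-independent* if its query times depend only on its seed. Its reports may use the labels in any way.

**Theorem 4.3.** *The infimum of $\mathcal L^\pi_{\mathcal S}$ over label-independent policies is $\Theta(\Delta^{2/3})$. PQ attains this order with batch size $\lceil\Delta^{-2/3}\rceil$ and period $\lceil\Delta^{-4/3}\rceil$.*

Ginart et al. compare with PQ tuned for the worst case. Against that baseline, the best possible ratio is $\widetilde\Theta(\Delta^{11/20})$, in place of $\widetilde O(\Delta^{1/12})$. Against PQ tuned for $\mathcal S$, it is $\Theta(\Delta^{2/15})$.

**Worst-Case Guarantees.** Call a policy *$\epsilon$-safe* if $\mathbb E\,r(\mu_t-\rho,d_t)\le\epsilon$ in every round, on every fixed $\Delta$-Lipschitz path from $\mu_0$. Ginart et al. derive their risk bounds from per-round guarantees of this form.

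**Theorem 4.4.** *Let $\Delta\to0$ and $\Delta^{1/3}\log(1/\Delta)\le\epsilon\le s^2/20$.*

*(i) One policy has both $\mathcal L^\pi_{\mathcal S}\le(\kappa+o(1))h^2$ and $\limsup_T\sup_\mu\mathbb E\mathcal L^\pi=O(\Delta^{1/4})$, where the supremum is over $\Delta$-Lipschitz paths.*

*(ii) Every $\epsilon$-safe policy has $Q^\pi_{\mathcal S}=\Omega(\Delta/\epsilon^2)$.*

*(iii) Some $\epsilon$-safe policy has $\mathcal L^\pi_{\mathcal S}\le(\kappa+o(1))h^2+O(\Delta\epsilon^{-2}\log^2(1/\Delta))$.*

The optimal $\epsilon$-safe loss is therefore $\widetilde\Theta(\Delta^{4/5}+\Delta/\epsilon^2)$. Safety is free to first order when $\epsilon\gg\Delta^{1/10}\log(1/\Delta)$, and it dominates the loss when $\epsilon\ll\Delta^{1/10}$. At the tolerance $\epsilon=\Delta^{1/4}$ used for MLDemon, the optimum is $\widetilde\Theta(\Delta^{1/2})$.

## 5 DISCUSSION

**Related Works.** The model is due to Ginart et al. (2022), and we know of no later improvement of their average-case bound. Subsequent work on risk monitoring largely concerns a single alarm (Podkopaev and Ramdas, 2022; Zhang et al., 2026). Cao (2026) proves first-order lower bounds on detection delay under a label budget. Dalang and Shiryaev (2015) treat costly observation of a single change point.

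Costly observation of a Gaussian state is studied by Dance and Silander (2019), Immorlica et al. (2021), and Knochenhauer et al. (2024). In their Gaussian problems the value of information depends only on the posterior variance, so observations can be scheduled in advance. With hinge risk it also depends on the posterior mean, and Theorem 4.3 shows that advance scheduling loses a polynomial factor. Assaf and Ritov (1997) show gains from state-dependent sampling in a tracking problem, using a tractable suboptimal policy. Slivkins and Upfal (2008) bound steady-state regret for bandits whose means are reflected random walks.

Our proofs use several classical ideas. Testing the sign of a normal mean, with the posterior mean viewed as a Brownian motion in the variance clock, goes back to Chernoff (1961) and Bather (1962). Decomposing a control problem into nested stopping problems is the method of Bather and Chernoff (1967) and Karatzas and Shreve (1984). What is new here is the reduction of monitoring to a test with quadratic cost, and the sharp asymptotics that follow for Bernoulli labels. Theorem 4.4(i) applies standard bandit and label-efficient techniques (Auer et al., 2002; Cesa-Bianchi et al., 2005). Part (iii) adapts the decision margin of MLDemon.

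**Limitations.** The results are asymptotic, and we have not quantified the $o(1)$ terms or run experiments. BQ needs to know $\Delta$, and its hyperparameters were chosen to simplify the proof. The lower bounds need not hold when features carry information about accuracy.

**Conclusion & Future Directions.** To first order, monitoring a random walk costs as much as one sequential test with quadratic sampling cost. We have characterized and bracketed its value $\kappa$, but have no closed form for it. It also remains to remove the logarithms in Theorem 4.4(iii).

## A IMPLEMENTATION DETAILS

**The Barrier.** Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Set $g_1=0$ and, for $j\ge2$,
$$g_j=\big(\varphi_\delta*g_{j-1}+\ell(\cdot,\delta)-\gamma_j\big)_+,\qquad \gamma_j=\frac{2}{\delta^2(j^3-j)}.\tag{1}$$
Define $b_j=\inf\{m\ge0:g_j(m)=0\}$.

**Timing.** Slot boundaries are fixed in advance. The readings due in a slot are taken consecutively at its start, in the order in which they are requested. Screen uses at most $2w/A+i^*+1$ rounds of a slot, and Track uses at most $w/\delta+2J$. For fixed $A$ both are $o(\tau)$, so the readings fit when $\Delta$ is small.

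## B MATHEMATICAL DETAILS AND PROOFS

### B.1 Definitions & Notation

Constants $C$ depend only on $c$ and $\rho$, and constants $C_A$ may also depend on $A$. Both may change from line to line.

**Scaled Loss.** Since $cw=h\tau$, the total loss over a set of rounds equals $h\tau$ times its *scaled loss*
$$\frac1w\sum_ta_t+\frac1\tau\sum_tr(x_t,d_t).\tag{2}$$

**Posterior Risk.** We have $r(x,d)=\frac12(|x|-dx)$ and $\partial_v\mathbb E|m+\sqrt v\zeta|=\varphi_v(m)$. Hence
$$\ell(m,v)=\tfrac12\big(\mathbb E|m+\sqrt v\zeta|-|m|\big)=\tfrac12\int_0^v\varphi_u(m)\,du\le\sqrt v.\tag{3}$$
Both $r$ and $\ell$ are 1-Lipschitz in their first argument. So is $U_\delta$, and $0\le U_\delta\le\ell$.

**The Flat Prior.** Let $\bar{\mathbb P}=\int\mathbb P_\theta\,d\theta$, and let $\bar{\mathbb E}$ denote integration against this $\sigma$-finite measure. Let $\mathcal F_n$ be generated by the seed and by $Z$ up to time $n$, and put $M_n=Z_n/n$. The likelihood $\exp(\theta Z_n-\theta^2n/2)$ gives three standard facts under $\bar{\mathbb P}$:

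- For fixed $n>0$, the law of $M_n$ is Lebesgue measure.
- At a stopping time $0<N<\infty$, the law of $\theta$ given $\mathcal F_N$ is $\mathcal N(M_N,1/N)$.
- Given $\mathcal F_{1/v}$, the process $u\mapsto M_{1/(v-u)}-M_{1/v}$ is a standard Brownian motion on $[0,v)$.

**Randomized Stopping.** Suppose $S$ is a stopping time of any filtration in which $W$ is a Brownian motion. The conditional distribution function $u\mapsto\mathbb P(S\le u\mid W)$ is then adapted to $W$. Inverting it at an independent uniform seed gives a randomized stopping time with the same joint law with $W$. Such times $S$ are therefore covered by the infima defining $U_\delta$ and $u_j$.

### B.2 Preliminary Results

**Lemma B.1** (The clipped walk). *Under $\mathcal S$:*

*(a) There is a $t_\Delta$ such that $\big|\mathbb P(\mu_t\in I)-|I|\big|\le4\Delta$ for all $t\ge t_\Delta$ and all intervals $I\subset[0,1]$.*

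*(b) $\mathbb P\big(\max_{u\le n}|\mu_{t+u}-\mu_t|\ge z\mid\mu_t\big)\le2\exp\big(-z^2/(8n\Delta^2)\big)$.*

*Proof.* (a) We use the duality of Siegmund (1976). For $y\in(0,1]$, the event $\mu_t\ge y$ is the same as $\mu_{t-1}\ge y-\xi_t$. Iterate this along the walk $y,\ y-\xi_t,\ y-\xi_t-\xi_{t-1},\dots$. If that walk leaves $(0,1]$ within $t$ steps, then $\mu_t\ge y$ exactly when it leaves at the bottom.

The overshoot is at most $\Delta$. By optional stopping, the probability of eventually leaving at the bottom is within $\Delta$ of $1-y$. The probability of not leaving within $t$ steps tends to zero uniformly in $y$. Thus $|\mathbb P(\mu_t\ge y)-(1-y)|\le2\Delta$ for large $t$, which gives (a).

(b) Suppose $\mu_{t+u}>\mu_t$. After the last earlier time at which the path is at most $\mu_t$, no step is clipped at $0$. So $\mu_{t+u}-\mu_t$ is at most a sum of consecutive increments. The other direction is symmetric. Hence the maximum is at most $2\max_{u\le n}|\xi_{t+1}+\dots+\xi_{t+u}|$, and Hoeffding's maximal inequality applies. ∎

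Call the rounds after $t_\Delta$ *late*. Only they affect long-run averages. For a late round $t$, let $\nu$ be $h^{-1}$ times the law of $x_t$. Since $\Delta/h\to0$, the measure $\nu$ converges to Lebesgue measure on bounded intervals, with error $O(\Delta/h)$ uniformly in $t$. Integrating over level sets also gives, for small $\Delta$,
$$\int F\,d\nu\le\int F\,dx+F(0)\qquad\text{if $F\ge0$ is even and nonincreasing in $|x|$.}\tag{4}$$

**Lemma B.2** (Size of $\kappa$). *For each $a>0$, the test that stops when $|Z|=a$ and reports $\operatorname{sgn}Z$ has finite cost. Moreover $1.72<\kappa<2.21$.*

*Proof. Upper bound.* This test errs with probability $1/(1+e^{2a|\theta|})$, so its integrated risk is $\pi^2/(24a^2)$. For $a=1$, the standard formula $\mathbb E_\theta e^{-\lambda N}=\cosh\theta/\cosh\sqrt{\theta^2+2\lambda}$ gives
$$\mathbb E_\theta N=\frac{\tanh\theta}\theta,\qquad \operatorname{Var}_\theta N=\frac{\tanh\theta-\theta}{\theta^3}+\frac{\tanh^2\theta}{\theta^2}=\sum_{k\ge0}\frac4{(\theta^2+(k+\frac12)^2\pi^2)^2}.$$
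The series integrates to $14\pi^{-2}\sum_{k\ge1}k^{-3}$. Integration by parts in the middle expression shows that $\int(\mathbb E_\theta N)^2d\theta=2\int\operatorname{Var}_\theta N\,d\theta$. By Brownian scaling, the cost for general $a$ is
$$\frac{\pi^2}{24a^2}+\frac{42a^3}{\pi^2}\sum_{k\ge1}k^{-3}.$$
At $a=5/9$ this is less than $2.21$.

*Lower bound.* Take a test of finite cost, and put $G(v)=\bar{\mathbb P}(N>1/v)$. Then $\bar{\mathbb E}N^2=\int_0^\infty2v^{-3}G(v)\,dv$. By (3), the integrated risk is at least $\frac12\bar{\mathbb E}\int_0^{1/N}\varphi_{1/N-u}(M_N)\,du$. Substitute $u=3v/4$ and keep only $v\le1/N$. The risk is then at least
$$\frac38\int_0^\infty\bar{\mathbb E}\big[\varphi_{1/N-3v/4}(M_N);N\le\tfrac1v\big]dv=\frac38\int_0^\infty\bar{\mathbb E}\big[\varphi_{v/4}(M_{1/v});N\le\tfrac1v\big]dv .$$
The equality holds because, on $\{N\le1/v\}$, the law of $M_{1/v}$ given $\mathcal F_N$ is $\mathcal N(M_N,1/N-v)$.

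The law of $M_{1/v}$ is Lebesgue measure, and the excluded event has mass $G(v)$. Excluding it removes at most the integral of $\varphi_{v/4}$ over $[-G(v)/2,G(v)/2]$. The last integrand is thus at least $2\bar\Phi(G(v)/\sqrt v)$, where $\bar\Phi$ is the standard normal tail. Therefore
$$\kappa\ge\int_0^\infty\min_{z\ge0}\Big\{2zv^{-5/2}+\tfrac34\bar\Phi(z)\Big\}\,dv .$$
Let $v_0=(8\sqrt{2\pi}/3)^{2/5}$. The minimizer is $z=0$ for $v\le v_0$, and otherwise solves $v=v_0e^{z^2/5}$. The two terms integrate to $\frac14v_0\sqrt{5/3}$ and $\frac38v_0\sqrt{5/3}$. Their sum exceeds $1.72$. ∎

**Lemma B.3** (From Gaussian priors to the flat prior).
$$\text{(a)}\ \liminf_{\delta\to0,\ v\to\infty}\int U_\delta(m,v)\,dm\ge\kappa,\qquad\text{(b)}\ \limsup_{\delta\to0}\ \sup_{j\ge1}\int u_j(m)\,dm\le\kappa .$$

*Proof.* (a) Write $I=\int U_\delta(m,v)\,dm$. We may assume $I\le\kappa$. Fix $\eta\in(0,1)$.

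The cost of any fixed rule $S$ is 1-Lipschitz in $m$. We can therefore partition $\mathbb R$ into countably many intervals and choose on each a rule within $\frac\eta2e^{-|m|}$ of optimal. Applying these rules with $m=M_{1/v}$ gives a stopping time $N\ge1/v$ with
$$\bar{\mathbb E}\big[\psi_\delta(N)-\psi_\delta(1/v)+\ell(M_N,1/N)\big]\le I+\eta.\tag{5}$$

Fix $b>1/v$, and let $H$ be the first time $|Z|=1$. Consider the test that stops at $H$ if $H\le1/v$, stops at $N\wedge b$ otherwise, and reports $\operatorname{sgn}Z$. Its squared duration is at most $(H\wedge v^{-1})^2+(N\wedge b)^2-v^{-2}$. Since $\psi_\delta'(n)\ge2n/(1+\delta b)^2$ on $[0,b]$,
$$(N\wedge b)^2-v^{-2}\le(1+\delta b)^2\big[\psi_\delta(N)-\psi_\delta(1/v)\big].$$
By (3), truncation at $b$ adds at most $b^{-1/2}\bar{\mathbb P}(N>b)$ to the risk. Bounding this mass by (5) and Markov's inequality gives
$$\kappa\le(1+\delta b)^2(I+\eta)+\frac{b^{-1/2}(\kappa+1)}{\psi_\delta(b)-\psi_\delta(1/v)}+\bar{\mathbb E}\big[(H\wedge v^{-1})^2+r(\theta,\operatorname{sgn}Z_H)\mathbf 1\{H\le1/v\}\big].$$
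The last term vanishes as $v\to\infty$, by Lemma B.2 and dominated convergence. Let $\delta\to0$ and $v\to\infty$, then $b\to\infty$ and $\eta\to0$.

(b) Take a test of cost at most $\kappa+\eta$. Truncating it at $b$ adds at most $b^{-1/2}\bar{\mathbb P}(N>b)\le(\kappa+\eta)b^{-5/2}$. So for some $b$ there is a test $(N,d)$ with $N\le b$ and cost at most $\kappa+2\eta$.

Let $\delta<1/b$ and $n_i=1/(i\delta)$. Let $N'$ be the smallest of $n_1,\dots,n_j$ that is at least $N$. This is a stopping time. If $N'>n_j$, then $1/N<1/N'+\delta$, so $N'\le N/(1-\delta b)$. In all cases,
$$\psi_\delta(N')-\psi_\delta(n_j)\le N^2/(1-\delta b)^2 .$$
The report $d$ is known at time $N'$, so $\bar{\mathbb E}\ell(M_{N'},1/N')\le\bar{\mathbb E}r(\theta,d)$. Given $\mathcal F_{n_j}$, the time $S=j\delta-1/N'$ is admissible for $u_j(M_{n_j})$. Integrating gives $\int u_j\le(\kappa+2\eta)/(1-\delta b)^2$ for every $j$. ∎

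### B.3 Proof of Lemma 4.2

The observations in step $k$ have likelihood $\exp(\theta_kZ_{D_k}-\theta_k^2D_k/2)$, whatever the stopping rule. The posterior is therefore Gaussian. Let $N_k^-$ be its precision just before step $k$. Then $N_1^-=1/v_1$ and
$$N_k=N_k^-+D_k,\qquad N_{k+1}^-=\frac{N_k}{1+\delta N_k}=N_k-\delta\psi_\delta(N_k).$$

**Part (i).** These relations give $D_k=N_{k+1}^--N_k^-+\delta\psi_\delta(N_k)$. Sum over $k$, and subtract the same identity for the policy that observes nothing:
$$\sum_{k\le K}D_k=\delta\sum_{k\le K}\big[\psi_\delta(N_k)-\psi_\delta(1/v_k)\big]+\Gamma,\qquad\Gamma=N_{K+1}^--\frac1{v_{K+1}}\ge0 .$$
Since $N_K\ge1/v_K$ and $N_K\ge\Gamma$,
$$\Lambda_K\ge N_KN_{K+1}^--\frac1{v_Kv_{K+1}}\ge N_K\Gamma\ge\Gamma^2 .$$
Finally, the posterior risk in step $k$ is at least $\ell(m_k,1/N_k)$, with equality for the report $\operatorname{sgn}m_k$.

**Part (ii).** Within a step, index the posterior mean by the reduction in posterior variance. Given the past, it is then a standard Brownian motion. Step $k$ stops this motion after time $1/N_k^--1/N_k$.

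Concatenate the stopped pieces, and append an independent Brownian motion at the end. By the strong Markov property, the result is a Brownian motion $W$ in the concatenated filtration. Step $k$ ends at the stopping time
$$S_k=\sum_{i\le k}\Big(\frac1{N_i^-}-\frac1{N_i}\Big)=v_k-\frac1{N_k}.$$
Thus $m_k=m+W_{S_k}$ and $1/N_k=v_k-S_k$. So $\mathbb E\Lambda_k$ is the cost of an admissible rule for $U_\delta(m,v_k)$.

**Part (iii).** Note that $\gamma_j=\psi_\delta(\frac1{(j-1)\delta})-\psi_\delta(\frac1{j\delta})$. Backward induction gives
$$u_1=\ell(\cdot,\delta),\qquad u_j=\min\{\ell(\cdot,j\delta),\ \gamma_j+\varphi_\delta*u_{j-1}\}.$$
By (3), $\varphi_\delta*\ell(\cdot,(j-1)\delta)=\ell(\cdot,j\delta)-\ell(\cdot,\delta)$. Hence $\ell(\cdot,j\delta)-u_j$ satisfies recursion (1) and equals $g_j$. It is therefore optimal to continue exactly where $g_j>0$.

Gaussian convolution preserves the class of even functions that are nonincreasing in $|m|$. By induction each $g_j$ is continuous, belongs to this class, and has compact support. So $\{g_j>0\}=(-b_j,b_j)$. We have $g_2\ge g_1$, and $\gamma_j$ is decreasing, so another induction in (1) gives $g_{j+1}\ge g_j$. Thus $b_j$ is nondecreasing.

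In the Gaussian model, a reading of precision $p$ is $Z_p/p$. Each reading of Track raises the posterior precision from $1/(j\delta)$ to $1/((j-1)\delta)$, and its update of $m$ is Bayes' rule. Let $m^{(i)}$ be the mean after $i$ readings. This is a random walk with $\mathcal N(0,\delta)$ increments, which we extend independently after the last reading. The optimal rule for $u_{J+k-1}(m)$ stops this walk at
$$i_k=\min\{i\ge0:|m^{(i)}|\ge b_{J+k-1-i}\}.$$
Because $b_j$ is nondecreasing, $i_k\ge i_{k-1}$. In step $k$, after $i$ readings in total, Track has index $j=J+k-1-i$. By induction on $k$, it ends step $k$ after exactly $i_k$ readings. Hence $\mathbb E\Lambda_k=u_{J+k-1}(m)$. ∎

### B.4 Proof of Theorem 4.1

The bounds on $\kappa$ are in Lemma B.2.

#### Part (i)

Fix $A\ge1$. In this part only, put $\delta=1/\tau$ and $K=\lfloor A\tau\rfloor$, so that one Gaussian step corresponds to one round. Define
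$$V(x)=\delta\sum_{k\le K}U_\delta(x,k\delta).$$
This function is $A$-Lipschitz and at most $A^{3/2}$.

**Lemma B.4** (Simulating labels). *Suppose $x_0=x$ is known. As $\Delta\to0$, every policy has expected scaled loss at least $V(x)-o(1)$ over rounds $1,\dots,K$. The error is uniform over policies and over $|x|\le A$.*

*Proof.* We may assume that the expected scaled loss is at most $A^{3/2}$. The policy then asks for at most $A^{3/2}w$ labels in expectation. We convert it into a policy for the Gaussian model with $\theta_1\sim\mathcal N(x,\delta)$.

*The simulation.* Let $\lambda=h/s^2$. When the policy requests a label in round $t$, watch the Brownian motion with drift $\theta_t$ until it leaves $(-\rho\lambda,(1-\rho)\lambda)$. Return $1$ if it leaves at the top, and $0$ otherwise. Copy the policy's reports. Fix a large constant $B$. If a request would exceed $Bw$ labels, stop observing and report $+1$ from then on.

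For $|\theta|\le h^{-1/4}$, a simulated label has mean
$$\frac{1-e^{-2\theta\rho\lambda}}{1-e^{-2\theta\lambda}}=\rho+h\theta+O(h^{3/2}).\tag{6}$$
By scaling, its expected duration is $\lambda^2q(\theta\lambda)$ for a continuous function $q$ with $q(0)=s^2$. On the same range of $\theta$, this is $(1+o(1))/w$. Also $q\le2$ everywhere, because under any drift the chance of staying in a unit interval for unit time is below $1/2$.

*The coupling.* By Donsker's theorem and Skorokhod's representation, we can couple $\{x_t\}$ and $\{\theta_t\}$ so that, for some $\eta_\Delta\to0$, the event
$$E=\Big\{\max_{t\le K}|x_t-\theta_t|\le\eta_\Delta,\ \ \max_{t\le K}|\theta_t|\le h^{-1/4}\Big\}$$
has probability $1-o(1)$. Only the increments need to be coupled, since clipping occurs at scaled distance of order $1/h$. The coupling is therefore uniform in $|x|\le A$.

Condition on a pair of paths in $E$. By (6), real and simulated labels have means that are near $\rho$ and differ by $o(h)$. Cap both transcripts at $Bw$ labels. By the chain rule, their Kullback–Leibler divergence is $Bw\cdot o(h^2)=o(1)$. By Pinsker's inequality, they can be coupled to agree with probability $1-o(1)$.

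*The costs.* The expected number of simulated labels is at most the expected number of real labels plus $o(w)$. Paths outside $E$ contribute at most $2\lambda^2Bw\,\mathbb P(E^c)=o(1)$ to the expected duration. Hence
$$\mathbb E\sum_tD_t\le\frac1w\mathbb E\sum_ta_t+o(1).$$
Suppose that $E$ holds, the transcripts agree, and the real policy stays within the cap. Then the scaled risks differ by at most $A\eta_\Delta$. The remaining event has probability at most $A^{3/2}/B+o(1)$, by Markov's inequality. On it, the Gaussian risk is at most $A\max_t|\theta_t|$, whose second moment is at most $C_A$.

By Cauchy–Schwarz, the expected Gaussian cost exceeds the expected scaled loss by at most $C_AB^{-1/2}+o(1)$. By Lemma 4.2(i) and (ii), that cost is at least $V(x)$. Since $B$ is arbitrary, the lemma follows. ∎

Now cut the stream into windows of $K$ rounds. Condition on the accuracies and observations up to the start of a late window. The future of the walk depends only on its current value, so Lemma B.4 applies. By Lemma B.1(a), the expected scaled loss of the window is at least
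$$h\int_{-A}^A(V-o(1))\,d\nu=h\Big(\int_{-A}^AV\,dx-o(1)\Big).$$
Fix a small $\eta>0$. By Lemma B.3(a), there is a $v_*$ such that $\int U_\delta(x,v)\,dx\ge\kappa-\eta$ for all $v\ge v_*$ and all small $\delta$. Also $0\le U_\delta(x,k\delta)\le\ell(x,A)$ for $k\le K$. Using (2), we obtain
$$\liminf_{\Delta\to0}\ \inf_\pi\frac{\mathcal L^\pi_{\mathcal S}}{h^2}\ge\Big(1-\frac{v_*}A\Big)(\kappa-\eta)-\int_{|x|>A}\ell(x,A)\,dx .$$
By (3), the last integral is at most $A\bar\Phi(\sqrt A)$. Let $A\to\infty$ and then $\eta\to0$. ∎

#### Part (ii)

Fix $A$, and let $\delta=A^{-3}$ and $J=A^4$ as in BQ. We bound the losses of Screen and Track separately.

**Screen.** Consider a late level-$i$ epoch, and let $x$ be the scaled accuracy at its start. The rounds used by its reading $y$, if that reading is taken, are fixed in advance. So $y$ is defined whether or not BQ reaches this epoch.

Define $\omega$ as the sum of two quantities: the maximum of $|x_t-x|$ over the epoch, and the distance from $y$ to its conditional mean given the path. Then $|y-x|\le\omega$, and $|x_t-x|\le\omega$ throughout the epoch. Lemma B.1(b) and Hoeffding's inequality give
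$$\mathbb P(\omega\ge z\mid x)\le4e^{-z^2/(CA_i)}.\tag{7}$$

The event $|y|\le A_i$ requires $\omega\ge|x|-A_i$. By (4) and (7), it has probability at most $ChA_i$. Applying this to the parent epoch, a reading at level $i<i^*$ is taken with probability at most $ChA_{i+1}$.

A level-$i$ reading uses at most $2w/A_i$ labels, and its epoch lasts at least $A_i\tau/2$ rounds. Since $w/\tau=h/c$ and $A_{i^*}>1/(2h)$, the query rate of Screen is at most
$$\frac{4h}c\Big(\sum_{i<i^*}\frac{ChA_{i+1}}{A_i^2}+\frac1{A_{i^*}^2}\Big)\le\frac{Ch^2}A .$$
Each query round has risk at most $1$, so the risk in these rounds obeys the same bound.

Suppose next that $|y|>A_i$ and that the report $\operatorname{sgn}y$ is wrong in round $t$. Then $2\omega\ge|y-x_t|\ge A_i+|x_t|$. It follows that $|x_t|\le2\omega$ and $3\omega\ge A_i+|x|$. By (4) and (7), such reports contribute expected risk per round at most
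$$h^2\int\mathbb E\big[2\omega\,\mathbf 1\{3\omega\ge A_i+|x|\}\mid x\big]\,d\nu(x)\le Ch^2e^{-A_i/C}.$$
Summing over levels, Screen contributes at most $Ch^2/A$ to $\mathcal L^{\mathbf{BQ}}_{\mathcal S}$.

**Track.** Consider a late level-0 epoch, and pretend that BQ always reaches it. This can only increase the loss charged to Track. Let $F_\Delta(x)$ be the expected scaled loss of Track in the epoch, given the starting value $x$. The loss counts as zero when the level-0 reading has $|y|>A$. Readings at higher levels may delay the epoch's readings by $O(w)$ rounds, and what follows is uniform in that delay.

The scaled loss is at most $C_A(1+|x|+\omega)\mathbf 1\{\omega\ge|x|-A\}$. By (7), it is uniformly integrable for bounded $x$, and $F_\Delta(x)\le C_Ae^{-|x|}$.

Let $\Delta\to0$ with the starting value tending to $x$. Track takes at most $2J$ readings, so its decision tree is finite and does not depend on $\Delta$. Along a fixed branch, the readings use disjoint, deterministic sets of rounds. Each set lies within $o(\tau)$ rounds of the start of its slot.

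By Donsker's theorem, the time-scaled path converges in law to $x+W$ on $[0,A]$. Apply the central limit theorem conditionally on the path. Jointly with the path, a reading of precision $p$ in slot $k$ converges to $x+W_{(k-1)\delta}$ plus independent $\mathcal N(0,1/p)$ noise.

Each branch, including its reports, is defined by finitely many linear inequalities in the readings. Their boundaries have limiting probability zero. On a branch, the limiting loss is a continuous function of the path. Hence $F_\Delta$ converges locally uniformly to the expected loss $F$ of the limiting procedure, and $F$ is continuous. Together with the tail bound and (4), this gives
$$\int F_\Delta\,d\nu\longrightarrow\int F\,dx .$$

In the limit, put $\theta_k=x+W_{(k-1)\delta}$. The level-0 reading is $y\sim\mathcal N(\theta_1,A)$. When $x$ has Lebesgue measure, so does $y$, and $\theta_1$ given $y$ is $\mathcal N(y,J\delta)$. This is the setting of Lemma 4.2(iii), with $K=J$. The only difference is that the state moves within each slot, which adds at most $A\sqrt\delta$ to the expected risk.

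Let $\bar\kappa=\sup_j\int u_j$. Lemma 4.2 and Cauchy–Schwarz give
$$\int F\,dx\le\int_{-A}^A\Big[\delta\sum_{k\le J}u_{J+k-1}(y)+\sqrt{u_{2J-1}(y)}+A\sqrt\delta\Big]dy\le A\bar\kappa+\sqrt{2A\bar\kappa}+2\sqrt A .$$
A level-0 epoch has $(1-o(1))A\tau$ rounds. By (2),
$$\limsup_{\Delta\to0}\frac{\mathcal L^{\mathbf{BQ}}_{\mathcal S}}{h^2}\le\bar\kappa+\frac{\sqrt{2\bar\kappa}+2}{\sqrt A}+\frac CA .$$
By Lemma B.3(b), the right side has limit superior at most $\kappa$ as $A\to\infty$. A diagonal choice of $A=A(\Delta)$ completes the proof. ∎

### B.5 Proof of Theorem 4.3

Let $z=\Delta^{1/3}$ and $n=\lceil z^{-4}\rceil$.

**Upper Bound.** PQ has query rate $O(z^2)$, which also bounds its risk in query rounds. Let $\mu$ be the accuracy at the start of a period. Let $\omega$ be the largest distance from $\mu$ to the batch mean or to an accuracy in that period. As in (7), $\mathbb P(\omega\ge u\mid\mu)\le4e^{-u^2/(Cz^2)}$.

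After the batch, a wrong report requires $|\mu-\rho|\le\omega$ and costs at most $2\omega$. Integrating over $\mu$ with Lemma B.1(a) gives risk $O(z^2)$.

**Lower Bound.** Condition on the seed, so that the schedule is fixed. Consider a late window of $n$ rounds. With probability at least $z$, it starts within $z$ of $\rho$. Condition on a history with such a start, and let $E$ be the event that the path stays within $3z$ of $\rho$ during the window.

Since $n\sigma^2\sim z^2/3$, Donsker's theorem gives an absolute $p>0$ such that, for small $\Delta$,
$$\mathbb P(E,\ \mu_t>\rho+z)\ge p,\qquad\mathbb P(E,\ \mu_t<\rho-z)\ge p$$
for all such starts and all $t$ in the second half of the window. Put $\beta=s^2p^2/18$.

If the window has at least $\beta z^{-2}$ queries, they are made whatever the start, and they cost $\Omega(z^2)$ per round.

Otherwise, compare with the experiment in which the window's labels are $\mathrm{Bern}(\rho)$, independently of the path. There $d_t$ is independent of the path, so with probability at least $p$ the event $E$ holds and the risk exceeds $z$. For each path in $E$, the divergence between the two transcripts is at most $\beta z^{-2}\cdot9z^2/s^2=p^2/2$. By Pinsker's inequality, the same event has probability at least $p/2$ in the real experiment.

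Removing the conditioning on the start, each round in the second half has expected risk at least $pz^2/2$. In both cases the loss per round is $\Omega(z^2)$. ∎

### B.6 Proof of Theorem 4.4

#### Part (i)

Take PQ with batch size $\lceil\Delta^{-1/2}\rceil$ and period $\lceil\Delta^{-3/4}\rceil$. Its query rate is $O(\Delta^{1/4})$. On any Lipschitz path, its batch mean has standard deviation and bias $O(\Delta^{1/4})$. Its expected loss is therefore $O(\Delta^{1/4})$.

Let $B$ be the product of this period and the length of a level-$i^*$ epoch. Both PQ and BQ restart every $B$ rounds, and $1/B=O(h^4)$. In each block of $B$ rounds, run one of the two, and also query a uniformly random round $t$. Give the chosen policy the score
$$c\cdot(\text{its query rate in the block})-\tfrac12d_t(C_t-\rho).$$
Under either policy, $d_t$ depends only on earlier labels. Since $r(x,d)=\frac12(|x|-dx)$, the expected score equals the expected loss per round in the block, minus a term that is the same for both policies.

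The two potential scores are bounded and do not depend on earlier choices. For two arms and any fixed bounded loss sequence, Exp3 with doubling has expected regret $O(\sqrt k)$ after $k$ plays (Auer et al., 2002). Use it to choose the policy for each block. On every path,
$$\mathbb E\mathcal L\le\min\{\mathbb E\mathcal L^{\mathbf{BQ}},\mathbb E\mathcal L^{\mathbf{PQ}}\}+c/B+O\big(\sqrt{B/T}\big).$$
Both claims follow on letting $T\to\infty$ and applying Theorem 4.1(ii). ∎

#### Part (ii)

Let $n=\lceil5\epsilon/\Delta\rceil$. Fix a Lipschitz path $\mu$ and a round $t$ with $|\mu_t-\rho|\le\epsilon$. Define paths $\mu^\pm$ that agree with $\mu$ up to round $t$, move linearly to $\rho\pm4\epsilon$ at round $t+n$, and then stay constant. Both are $\Delta$-Lipschitz. During rounds $t+1,\dots,t+n$, all three paths are within $7\epsilon$ of $\rho$.

Safety gives $\mathbb P_{\mu^+}(d_{t+n}=1)\ge3/4$ and $\mathbb P_{\mu^-}(d_{t+n}=1)\le1/4$. So the transcript up to round $t+n$ under $\mu$ is at total variation distance at least $1/4$ from the transcript under one of $\mu^\pm$. Pinsker's inequality and the chain rule give
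$$\frac18\le C\epsilon^2\,\mathbb E_\mu\sum_{u=t+1}^{t+n}a_u .$$
Every path drawn from $\mathcal S$ is $\Delta$-Lipschitz. For late $t$, it satisfies $|\mu_t-\rho|\le\epsilon$ with probability at least $\epsilon$. Each late window of $n$ rounds therefore has $\Omega(1/\epsilon)$ expected queries. Dividing by $n$ gives the claim. ∎

#### Part (iii)

We run a guard alongside BQ, and each uses only the labels it requests. Cut the stream into blocks of $B=\lfloor\epsilon/(8\Delta)\rfloor$ rounds, and put $n=\lceil64\epsilon^{-2}\log(1/\Delta)\rceil$. For small $\Delta$, we have $n\le B$ and $B\ge\epsilon/(9\Delta)$.

The guard stores the mean $\hat\mu$ and the first round $t'$ of its latest batch. Initially $\hat\mu=\mu_0$ and $t'=0$. These define the intervals
$$I_t=\big[\hat\mu-\tfrac\epsilon8-\Delta(t-t'),\ \ \hat\mu+\tfrac\epsilon8+\Delta(t-t')\big].$$
If $I_t$ would contain $\rho$ at the end of the next block, the guard queries the last $n$ rounds of the current block. It uses the new batch from the next block on. In round $t$, the policy reports the side of $\rho$ on which $I_t$ lies if $\rho\notin I_t$, and otherwise follows BQ.

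**Risk.** Call a block *bad* if the mean of its last $n$ outcomes is more than $\epsilon/8$ from its expectation given the path. By Hoeffding's inequality, this has probability at most $2\Delta^2$. If the stored batch is not from a bad block, then $\mu_t\in I_t$.

The refresh rule ensures that $t-t'\le1/\Delta$, so the stored batch comes from one of at most $10/\epsilon$ blocks. A union bound gives $\mathbb P(\mu_t\notin I_t)\le\Delta$ on every path.

If $\rho\in I_t$, the refresh rule implies $t-t'\le2B$, so $I_t$ has length at most $3\epsilon/4$. The expected risk in every round is thus at most $3\epsilon/4+\Delta\le\epsilon$, and the policy is $\epsilon$-safe. The guard can overrule BQ wrongly only when $\mu_t\notin I_t$. It therefore adds at most $\Delta$ to the expected risk of BQ.

**Queries.** Suppose a batch from a block that is not bad starts at $t'$, and the next batch starts at $t''$. Then $|\hat\mu-\mu_{t'}|\le\epsilon/4$. The refresh rule gives $|\hat\mu-\rho|\le\epsilon/8+\Delta(t''+2B-t')$. Hence $|\mu_{t'}-\rho|\le\Delta(t''-t')+5\epsilon/8$.

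Since $t''-t'\ge B$, every round $t\in[t',t'')$ satisfies $|\mu_t-\rho|+\epsilon\le17\Delta(t''-t')$. Therefore
$$1\le\sum_{t'\le t<t''}\frac{17\Delta}{|\mu_t-\rho|+\epsilon}.$$
Sum over these batches and apply Lemma B.1(a). Their long-run expected number per round is $O(\Delta\log(1/\epsilon))$, and each uses $n$ labels. Batches from bad blocks occupy an expected fraction at most $2\Delta^2$ of all rounds. The guard's query rate is thus $O(\Delta\epsilon^{-2}\log^2(1/\Delta))$, and Theorem 4.1(ii) completes the proof. ∎
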